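# The Pit Dimension of a Utility and the Complexity of Non-Additive Shortest Paths, with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

In the non-additive shortest path problem, each edge carries a fixed number of additive attributes, and we seek a path that minimizes a non-linear utility of their totals. We assume that the utility is non-decreasing or that the digraph is acyclic. We relate the cost of approximating this problem to one combinatorial parameter of the utility, its *pit dimension*.

Let $N$ be the input size plus $1/\varepsilon$, and let $\kappa$ be a given bound on the pit dimension at a scale polynomial in $N$. For every *tame* class of utilities, a notion that covers all positive semi-algebraic functions defined over the rationals, we give a randomized $(1+\varepsilon)$-approximation in time $2^{O((\kappa+1)\log^5N)}$. For quasi-convex utilities with a separation oracle and values of polynomial bit length, we give a deterministic one in time $2^{O(\kappa)}N^{O(1)}$.

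Under a non-uniform Exponential Time Hypothesis, every class needs time exponential in its pit dimension. Under that hypothesis, therefore, a tame class has a quasi-polynomial scheme exactly when its pit dimension is polylogarithmic, and such a quasi-convex class has an FPTAS exactly when it is logarithmic. As an application, we approximate in quasi-polynomial time the Pareto curve for maximizing the absolute values of a fixed number of bounded-degree polynomials, with coefficients of any sign, over the paths of an acyclic digraph.

## 1 Introduction

A decision maker who faces $d$ objectives often combines them into a utility function $U$. For paths this gives the *non-additive shortest path* problem (NASP): given cost vectors $\mathbf c(e)$ on the edges, find an $s$-$t$ path $p$ minimizing $U(\sum_{e\in p}\mathbf c(e))$. Deadlines, risk aversion and non-linear values of time all lead to this problem.

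Tsaggouris and Zaroliagis [17] gave an FPTAS for utilities that are polynomials with non-negative coefficients in $d-1$ attributes and arbitrary non-decreasing functions of the remaining one. Their result raises the question of where tractability ends. Which utilities admit an efficient approximation scheme, and is there one algorithm that handles them all? We answer this up to quasi-polynomial time for tame utilities, and up to polynomial time for quasi-convex ones.

### 1.1 Non-Additive Shortest Paths

Two methods account for the general positive results known to us.

The first is rounding. An approximate Pareto curve [16] contains a near-optimal path whenever $U$ is monotone and does not grow too fast [1, 13, 17]. One attribute can be exempted from the growth condition, because the curve can be made exact in one objective [11, 17]. Related schemes treat quasi-concave utilities of bounded growth [8] and non-monotone utilities [19]. Recent work has reached near-linear time for the special case of restricted shortest paths [4].

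The second method is convexity. A quasi-concave utility is minimized at a vertex of the convex hull of the path costs, and there are only quasi-polynomially many relevant vertices [5, 10, 15].

On the negative side, Ackermann et al. [1] proved inapproximability for certain utilities of exponential growth. Growth is not the dividing line, however, since $2^{x+y}$ is minimized by Dijkstra's algorithm. We know of no earlier condition that is both necessary and sufficient.

Our condition concerns *pits*. A pit of rank $k$ is a grid of points
$$z+\sum_{i=1}^k a_iv_i,\qquad a\in\{-1,0,1\}^k,$$
whose center $z$ is noticeably better than all its other points. The pit dimension is the largest rank of a pit at a given numerical scale. A pit can test two $k$-bit strings for equality, and this suffices to encode satisfiability.

Our main contribution (Section 3) is the converse: *for tame utilities, large pits are the only obstacle to a quasi-polynomial scheme*. The algorithm needs no continuity, convexity or bound on the rate of growth. Table 1 summarizes the results.

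| Utilities | Previous work | This work |
|---|---|---|
| Bounded growth in all attributes but one | FPTAS [17] | $\kappa=O(\log N)$ |
| Quasi-concave | quasi-polynomially many candidates [5, 10, 15] | $\kappa=0$ |
| Any quasi-convex class | special cases | $2^{O(\kappa)}N^{O(1)}$ time suffices, $2^{\Omega(\kappa)}$ is needed |
| Any tame class | special cases | $2^{O((\kappa+1)\log^5N)}$ time suffices, $2^{\Omega(\kappa)}$ is needed |

Table 1: Old and new results. The classes are defined in Section 2. The lower bounds assume Hypothesis 1. Upper and lower bounds evaluate $\kappa$ at polynomially related scales.

The general scheme is slower than the specialized ones on the utilities that they cover. We also do not decide which tame classes have a *polynomial* scheme. A polynomial version of our algorithm, even for $\kappa=0$, would minimize $x+\sqrt y$ exactly, a task for which we know only quasi-polynomial algorithms [15].

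Our approach halves the number of edges on a path repeatedly, as in Gusfield's analysis of parametric paths [10]. Each halving requires many choices between two parallel subpaths, made without knowing which of them the optimum meets. We isolate a near-optimal path by random weights, following [14], and regard its choices as a partial Boolean function. The key step shows that a large set shattered by the candidate functions yields a pit. The disambiguation technique of Alon, Hanneke, Holzman and Moran [2], from learning theory, then gives a short list of global choices, one of which is right.

### 1.2 Applications

**Rounding combined with concavity.** The exact attribute of [17] can be replaced by any quasi-concave function of all attributes while the pit dimension stays logarithmic (Section 4.1). Thus one criterion explains both classical methods.

**Polynomial objectives with arbitrary signs.** The method of [17] for several non-linear objectives needs non-negative coefficients, since cancellation destroys relative error. In acyclic digraphs we obtain a quasi-polynomial scheme for the Pareto curve of maximizing $|P_1|,\dots,|P_r|$, for any fixed number of integer polynomials of fixed degree (Section 4.2).

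**A dichotomy.** For every positive, continuous, quasi-convex utility that is semi-algebraic over $\mathbb Q$, NASP either has an FPTAS or is NP-hard to approximate within some constant factor (Section 4.3). This result needs no non-uniform hypothesis.

## 2 Preliminaries

The number $d$ of attributes is fixed. Hidden constants may depend on $d$ and on the class of utilities. Inequalities and absolute values of vectors are componentwise, and $\log$ is binary.

A *class* $\mathcal U$ is a set of functions $U:\mathbb Z_{\ge0}^d\to\mathbb R_{>0}$, each with a binary description of length $|U|$. An instance of NASP over $\mathcal U$ consists of:

- a digraph $G$ with $n$ nodes and $m$ edges, possibly parallel;
- costs $\mathbf c(e)\in\mathbb Z^d_{\ge0}$, with entries at most $c^{max}\ge1$;
- nodes $s\ne t$ such that $t$ is reachable from $s$;
- a utility $U\in\mathcal U$ and a number $\varepsilon\in(0,1]$.

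Throughout, **$U$ is non-decreasing or $G$ is acyclic**. Hence any $s$-$t$ walk can be turned into a path without increasing its utility. We write $N$ for the input length plus $\lceil1/\varepsilon\rceil$. A *scheme* returns a path of utility at most $(1+\varepsilon)\mathrm{OPT}$, with probability at least $3/4$ if it is randomized. It is *quasi-polynomial* if it takes time $2^{(\log N)^{O(1)}}$.

A single function $V$ on $\mathbb R^d_{\ge0}$, used with rational costs, is identified with the class of all $V(\cdot/D)$, $D=1,2,\dots$

**Definition 1.** A *pit* of $U$ with rank $k$, depth $\gamma$ and center $z\in\mathbb Z^d_{\ge 0}$ is a list $v_1,\dots,v_k\in\mathbb Z^d$ such that $\sum_i|v_i|\le z$ and
$$U\Big(z+\sum_{i=1}^k a_iv_i\Big)>(1+\gamma)\,U(z)\qquad\text{for all } a\in\{-1,0,1\}^k\setminus\{0\}.$$
Let $\kappa_U(B,\gamma)$ be the largest rank of a pit of depth $\gamma$ with center in $[0,B]^d$. The *pit dimension* of $\mathcal U$ is
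$$\kappa_{\mathcal U}(b)=\max\{\kappa_U(2^b,1/b): U\in\mathcal U,\ |U|\le b\}.$$

For example, the two-deadline penalty $1+\max(0,x-2^k)+\max(0,y-2^k)$ has a pit of rank $k$ and depth $1/2$ at $(2^k,2^k)$, given by $v_i=(2^{i-1},-2^{i-1})$.

The $2^k$ subset sums of a pit are distinct and lie in a box with side lengths at most $z$. Hence $\kappa_{\mathcal U}(b)=O(b)$. If we cut the box into $h^d<2^k$ equal parts, two of the sums fall in the same part. Taking their difference gives the following.

**Lemma 1.** *Suppose a pit has rank $k$, depth $\gamma$ and center $z$, and $h$ is a positive integer with $h^d<2^k$. Then some $v\in\mathbb Z^d$ with $|v|\le z/h$ satisfies $U(z+v)>(1+\gamma)U(z)$ and $U(z-v)>(1+\gamma)U(z)$.*

Polynomials are always encoded densely.

**Definition 2.** A *step function* $f:\mathbb R^d\to\mathbb Z$ is given by a list of integer polynomials and a Boolean circuit that computes $f(y)$ from their signs at $y$. A class is *tame* if, given $U$, $B$ and $\eta$, one can construct in time polynomial in $|U|$, $\log B$ and $1/\eta$ a step function with
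$$|\eta f(z)-\ln U(z)|\le\eta\qquad\text{for all integer } z\in[0,B]^d. \tag{1}$$

There are two basic examples.

(a) Every positive function $V$ that is semi-algebraic over $\mathbb Q$ is tame. By quantifier elimination, $V(z/D)\le\lambda$ is a fixed Boolean combination of polynomial inequalities. By standard root bounds, the relevant values lie between $(2BD)^{-O(1)}$ and $(2BD)^{O(1)}$. Polynomially many thresholds $\lambda$ therefore suffice.

(b) Utilities $W(g_1(P_1(z)),\dots,g_r(P_r(z)))$ are tame under the following conditions. The $P_j$ are integer polynomials. The $g_j:\mathbb Z\to\mathbb Q_{\ge0}$ are monotone and computable in polynomial time. The function $W$ is positive and computable in polynomial time, and $\ln W$ changes by at most $\Delta\xi$ when its arguments are multiplied by factors in $[e^{-\xi},e^{\xi}]$, where $\Delta$ is polynomially bounded. Indeed, binary search finds where each $g_j$ leaves zero and where it crosses a geometric sequence of thresholds. The $g_j$ may have jumps.

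**Definition 3.** A class is *quasi-convex* if each $U$ extends to $\mathbb R^d_{\ge0}$ with closed convex sublevel sets, the sets $\{U\le\lambda\}\cap[0,B]^d$ have a polynomial-time strong separation algorithm, and $|\ln U|\le(|U|+\log B)^{O(1)}$ on the integer points of $[0,B]^d$.

Our lower bound uses the non-uniform, almost-everywhere form of the Exponential Time Hypothesis [12].

**Hypothesis 1.** There is $c>0$ such that, for all large $k$, no circuit of size $2^{ck}$ decides the satisfiability of 3-CNF formulas with at most $k$ literal occurrences.

We use three known facts, each in fixed dimension.

- **(F1)** The sign vectors that a list of integer polynomials attains on real points can be listed in polynomial time. A rational point of a non-empty open set defined by their signs can also be found in polynomial time [6].
- **(F2)** Given a linear optimization oracle for an integer polytope in $[0,B]^d$, one can separate over it, and write any of its rational points as a convex combination of at most $d+1$ oracle answers, in oracle-polynomial time [9].
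- **(F3)** Given a strong separation oracle for a closed convex subset of $[0,B]^d$, one can find an integer point in it, or report that there is none, in oracle-polynomial time ([9, Section 6.7]; see also [7]).

## 3 Non-Additive Shortest Paths and the Pit Dimension

### 3.1 The selection procedure

We first solve a problem that involves no graph. We are given vectors $w_1,\dots,w_M\in\mathbb Z^d$ with entries in $[-B,B]$. An unknown set $J\subseteq\{1,\dots,M\}$ and an unknown integer vector $z_0$ define the points
$$z(x)=z_0+\sum_{j\in J}x_jw_j,\qquad x\in\{0,1\}^M.$$
All of these are assumed to lie in $[0,B]^d$. We want a short list of vectors $x$, one of which nearly minimizes $U(z(x))$.

For $a,a'\in\{-1,0,1\}^M$, write $a'\sqsubseteq a$ if $a'$ arises from $a$ by setting some entries to zero. A family $\mathcal H\subseteq\{-1,0,1\}^M$ is *hereditary* if it is closed under this operation. A set $S$ of indices is *shattered over* $\tau$ if it avoids the support of $\tau$ and $\tau+a\in\mathcal H$ for every $a\in\{-1,0,1\}^M$ with support contained in $S$. Given an integer $k$, let $\mathrm{sh}(\tau)$ count the sets of size less than $k$ that are shattered over $\tau$. Let $\mathbf e_j$ be the $j$-th unit vector.

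```
Complete(H, X) {
  τ = 0;
  for j = 1 to M {
    choose σ_j ∈ {+1,−1} maximizing sh(τ + σ_j e_j), preferring +1;
    if j ∈ X { σ_j = −σ_j;  τ = τ + σ_j e_j; }
  }
  return σ;
}
```
Figure 1: Producing a full sign vector from a set $X$ of corrections.

The next lemma is the halving argument of [2], adapted to hereditary families.

**Lemma 2.** *Let $\mathcal H$ be hereditary, with no set of size $k$ shattered over $0$. For every $a\in\mathcal H$ there is a set $X$ with $|X|\le k\log(M+1)$ such that $a\sqsubseteq\mathrm{Complete}(\mathcal H,X)$.*

*Proof.* A set shattered over any $\tau$ is shattered over $0$, and so are its subsets. Thus $\mathrm{sh}(\tau)$ counts all sets shattered over $\tau$.

Let $\tau_j=0$. A set $S$ shattered over $\tau+\mathbf e_j$ or over $\tau-\mathbf e_j$ is shattered over $\tau$. If it is shattered over both, then $S\cup\{j\}$ is shattered over $\tau$ as well. Hence
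$$\mathrm{sh}(\tau)\ge \mathrm{sh}(\tau+\mathbf e_j)+\mathrm{sh}(\tau-\mathbf e_j). \tag{2}$$

Run the procedure, putting $j$ into $X$ exactly when $a_j\neq0$ and the first choice of $\sigma_j$ differs from $a_j$. The output satisfies $a\sqsubseteq\sigma$. At all times $\tau\sqsubseteq a$, so the empty set is shattered over $\tau$ and $\mathrm{sh}(\tau)\ge1$. By (2), every correction at least halves $\mathrm{sh}(\tau)$. Initially $\mathrm{sh}(0)\le(M+1)^k$, which gives the bound on $|X|$. ∎

We now describe the procedure *Select*. It receives the $w_j$, an accuracy $\delta\in(0,1)$ and an integer $\kappa\ge0$. It sets $\eta=\delta/(12M^2)$ and constructs a step function $f$ satisfying (1). It takes the least positive integer $\ell$ with $2^\ell>10M\ell+1$ and sets $k=(\kappa+1)\ell$. It then draws $\rho_1,\dots,\rho_M$ independently and uniformly from $\{1,\dots,10M\}$.

Write $a\cdot w=\sum_ja_jw_j$. For $y\in\mathbb R^d$, let $\mathcal H_y$ consist of those $a$ for which every non-zero $a'\sqsubseteq a$ with at most $k$ non-zero entries satisfies
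$$y+a'\cdot w\in[0,B]^d\qquad\text{and}\qquad f(y+a'\cdot w)+a'\cdot\rho\ \ge\ f(y)+3. \tag{3}$$
This family is hereditary.

Consider the polynomials that define $f$ and the box $[0,B]^d$, translated by every $a'\cdot w$ where $a'$ has at most $k$ non-zero entries. Their signs at $y$ determine $\mathcal H_y$. *Select* lists all their sign vectors by (F1). For each resulting family $\mathcal H$ and each $X$ with $|X|\le k\log(M+1)$, it computes $\sigma=\mathrm{Complete}(\mathcal H,X)$ and outputs the vector $x$ with $x_j=(1-\sigma_j)/2$.

The following lemma links shattering to pits.

**Lemma 3.** *Let $\kappa\ge\kappa_U(B,\eta)$ and let $z\in[0,B]^d$ be an integer point. Then $\mathcal H_z$ shatters no set of size $k$ over $0$.*

*Proof.* Suppose that $S$ is such a set. Then (3) holds at $y=z$ for every non-zero $a'$ supported in $S$. Fix a coordinate and, for $j\in S$, give $a'_j$ the sign opposite to that coordinate of $w_j$. The first condition of (3), used once for each coordinate, shows that $\sum_{j\in S}|w_j|\le z$.

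Split $S$ into $\kappa+1$ blocks of size $\ell$. A block has $2^\ell$ subsets, whose $\rho$-weights take at most $10M\ell+1$ values. So two subsets of block $i$ have equal weight. The difference $a^{(i)}$ of their indicator vectors is non-zero and satisfies $a^{(i)}\cdot\rho=0$. Put $v_i=a^{(i)}\cdot w$. Then $\sum_i|v_i|\le z$.

Take any non-zero $\alpha\in\{-1,0,1\}^{\kappa+1}$. Since the blocks are disjoint, $a'=\sum_i\alpha_ia^{(i)}$ is a non-zero vector in $\{-1,0,1\}^M$ supported in $S$, and $a'\cdot\rho=0$. By (3), the integer point $z'=z+\sum_i\alpha_iv_i$ lies in $[0,B]^d$ and $f(z')\ge f(z)+3$. By (1),
$$U(z')\ge e^\eta U(z)>(1+\eta)U(z).$$
Thus the $v_i$ form a pit of rank $\kappa+1$ and depth $\eta$, a contradiction. ∎

**Lemma 4.** *Let $\kappa\ge\kappa_U(B,\eta)$. For every fixed $J$ and $z_0$, with probability at least $1/2$, Select outputs some $x$ with*
$$U(z(x))\le e^{\delta}\min_{x'}U(z(x')).$$
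*If $M$, $|U|$, $\log B$ and $1/\delta$ are $N^{O(1)}$, its running time is $2^{O((\kappa+1)\log^3N)}$.*

*Proof.* For $x\in\{0,1\}^J$ let
$$\Phi(x)=f(z(x))+\sum_{j\in J}\rho_jx_j.$$
Let $x^*$ minimize $\Phi$, and put $z=z(x^*)$.

For $j\in J$, the integer $\min_{x_j=1}\Phi-\min_{x_j=0}\Phi$ equals $\rho_j$ plus a quantity independent of $\rho_j$. It lies in $[-2,2]$ with probability at most $5/(10M)$. With probability at least $1/2$ this happens for no $j$, and then
$$\Phi(x)\ge\Phi(x^*)+3\qquad\text{for all }x\ne x^*. \tag{4}$$

Assume (4). Let $a_j=1-2x_j^*$ for $j\in J$, and $a_j=0$ otherwise. For every non-zero $a'\sqsubseteq a$, the vector $x^*+a'$ is another element of $\{0,1\}^J$, and $z(x^*+a')=z+a'\cdot w$. So (4) gives (3) at $y=z$, that is, $a\in\mathcal H_z$. This family is among those listed. By Lemmas 3 and 2, some output agrees with $x^*$ on $J$.

For every $x$ we have $f(z)\le\Phi(x^*)\le f(z(x))+10M^2$. By (1),
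$$\ln U(z)\le\ln U(z(x))+(10M^2+2)\eta\le\ln U(z(x))+\delta .$$

For the time bound, there are at most $(2M+1)^k$ translations, so (F1) takes time $N^{O(k)}$. A membership test in $\mathcal H$ takes time $N^{O(k)}$, and so does an evaluation of $\mathrm{sh}$. There are at most $(M+1)^{k\log(M+1)}$ sets $X$. The bound follows from $k=O((\kappa+1)\log N)$. ∎

### 3.2 The NASP algorithm

The algorithm maintains a collection of loop-free multigraphs on the nodes of $G$. Every edge stores a walk of $G$ with the same endpoints and has the cost of that walk. Set
$$L=\lceil\log n\rceil,\qquad \mu=\lceil\log(m+n)\rceil,\qquad R=(L+1)\mu,$$
$$\delta=\frac{\varepsilon}{2R+4},\qquad B=2^Lc^{max},\qquad M=m+n^3.$$
We use two operations.

*Square* takes a graph without parallel edges. It keeps all edges and, for every two-edge path from a node $u$ to a node $v\ne u$, adds an edge $(u,v)$ that stores the concatenated walk. The result has at most $n$ edges from any node to any other.

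*Halve* groups each set of parallel edges into pairs, with at most one edge left over. For the $j$-th pair $(e_j^0,e_j^1)$ it puts $w_j=\mathbf c(e_j^1)-\mathbf c(e_j^0)$, and it pads this list with zero vectors to length $M$. It calls *Select* independently $\lceil\log(4R)\rceil$ times. For each vector $x$ obtained, it returns the graph formed by the edges $e_j^{x_j}$ and the leftover edges.

```
NASP(G, s, t, c, U, ε, κ) {
  C = { G with its loops removed };
  for i = 0 to L {
    if i > 0 { replace every H ∈ C by Square(H); }
    repeat μ times { replace every H ∈ C by the graphs of Halve(H); }
  }
  turn the walks stored on the s-t edges of the graphs in C into paths;
  return the best of them, compared by a step function of accuracy δ;
}
```
Figure 2: The approximation scheme for tame classes.

Call an iteration of the outer loop a *stage*, and an iteration of the inner loop a *round*. A round replaces each edge multiplicity by half of it, rounded up. Hence no parallel edges remain at the end of a stage.

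**Lemma 5.** *Let $\kappa\ge\kappa_U(B,\delta/(12M^2))$. Suppose that the algorithm is in stage $i$ and has completed $q$ rounds in total. With probability at least $1-q/(4R)$, some graph of the collection has a simple $s$-$t$ path with at most $2^{L-i}$ edges and utility at most $e^{q\delta}\,\mathrm{OPT}$.*

*Proof.* We use induction. At the start, an optimal path of $G$ has the required properties. When *Square* is applied, we merge consecutive edges of the path in pairs. This keeps the path simple, preserves its cost and gives the new bound on its number of edges.

For a round, condition on the past and fix a graph $H$ with a path $p$ as in the statement. Since $p$ is simple, it uses at most one edge of each pair. Let $J$ be the set of pairs that it meets. Let $z_0$ be its cost after $e_j^0$ is substituted in each of these pairs.

The graph returned for a vector $x$ contains a path with the node sequence of $p$ and cost $z(x)$. An edge in stage $i$ stores at most $2^i$ edges of $G$, so every $z(x)$ lies in $[0,B]^d$. By Lemma 4, except with probability at most $1/(4R)$, some returned $x$ has $U(z(x))\le e^\delta U(\mathbf c(p))$. ∎

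After the last stage, the path of Lemma 5 is a single edge. Turning its walk into a path does not increase the utility, and the final comparison loses a factor of at most $e^{2\delta}$. With probability at least $3/4$, the approximation ratio is thus at most $e^{(R+2)\delta}=e^{\varepsilon/2}\le1+\varepsilon$.

There are $R=O(\log^2N)$ rounds, and each multiplies the size of the collection by $2^{O((\kappa+1)\log^3N)}$. Both $\log B$ and $12M^2/\delta$ are polynomial in $N$. We have proved our main result.

**Theorem 1.** *There is a constant $c_0$ such that the following holds for every tame class $\mathcal U$. Given an instance and an integer $\kappa\ge\kappa_{\mathcal U}(N^{c_0})$, the algorithm of Figure 2 returns a $(1+\varepsilon)$-approximate path with probability at least $3/4$, in time $2^{O((\kappa+1)\log^5N)}$.*

### 3.3 Quasi-convex utilities

For quasi-convex classes the logarithmic factors in the exponent can be removed, and tameness is not needed. The reason is that a quasi-convex utility without large pits is nearly quasi-*concave* on small boxes.

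**Lemma 6.** *Let $U$ belong to a quasi-convex class and let $\kappa\ge\kappa_U(B,\gamma)$. Suppose an integer point $y\in[0,B]^d$ is a convex combination of integer points $q_0,\dots,q_d$ with $2^{\kappa+1}d\,|q_j-y|\le y$ for all $j$. Then $U(q_j)\le(1+\gamma)U(y)$ for some $j$.*

*Proof.* The set $K=\{x\ge0:U(x)\le(1+\gamma)U(y)\}$ is convex and contains $y$. Suppose that it contains no $q_j$, and put $u_j=q_j-y$. By convexity, $y+du_j\notin K$.

Assume that also $y-du_j\notin K$. Then no non-zero integer multiple of $du_j$ leads from $y$ into $K$. The vectors $2^idu_j$, $0\le i\le\kappa$, would form a pit of rank $\kappa+1$ at $y$, which is impossible. Therefore $y-du_j\in K$ for every $j$.

Write $\sum_j\lambda_ju_j=0$ with convex coefficients, indexed so that $\lambda_0$ is the largest. Then
$$u_0=\sum_{j=1}^d\frac{\lambda_j}{d\lambda_0}\,(-du_j),$$
and these coefficients sum to at most $1$. So $q_0$ is a convex combination of $y$ and the points $y-du_j$. Hence $q_0\in K$, a contradiction. ∎

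**Theorem 2.** *For every quasi-convex class $\mathcal U$, given an instance and an integer $\kappa\ge\kappa_{\mathcal U}(8N)$, a $(1+\varepsilon)$-approximate path can be found deterministically in time $2^{O(\kappa)}N^{O(1)}$.*

*Proof.* Put $B=nc^{max}$, $\gamma=\varepsilon/8$ and $\theta=2^{-\kappa-2}/d$. Let $z$ be the cost of an optimal path. Below, to guess a value means to try all its possibilities.

Guess the vector $Z$ in which $Z_i=0$ if $z_i=0$, and otherwise $Z_i$ is the power of two with $Z_i\le z_i<2Z_i$. If $Z_i=0$, delete the edges with $c_i(e)>0$. If $Z_i>0$, define the rounded cost $\lfloor nc_i(e)/(\theta Z_i)\rfloor$. Guess the rounded totals of the optimal path, each of which is at most $2n/\theta$. There are $2^{O(\kappa)}N^{O(1)}$ guesses in all.

Let $Q$ be the convex hull of the true costs of the $s$-$t$ walks that have at most $n$ edges and exactly these rounded totals. Any linear function can be minimized over $Q$ by dynamic programming on triples (node, number of edges, rounded totals). This takes time $2^{O(\kappa)}N^{O(1)}$ and returns a walk.

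For the right guess, $z\in Q\subseteq[0,B]^d$, and any two points of $Q$ differ by at most $\theta Z$. Hence all $y,q\in Q$ satisfy
$$2^{\kappa+1}d\,|q-y|\le Z/2\le y .$$

Let $\lambda$ run through the polynomially many powers of $1+\gamma$ needed to cover the range of $U$. By (F2) and (F3), search for an integer point $y\in Q$ with $U(y)\le\lambda$. Since $z\in Q$, this succeeds for some $\lambda\le(1+\gamma)\mathrm{OPT}$. By (F2), write $y$ as a convex combination of the costs of $d+1$ walks. By Lemma 6, one of them has utility at most $(1+\gamma)^2\mathrm{OPT}$.

Turn all walks found into paths, and compare their utilities up to a factor $1+\gamma$ using the separation algorithm. The resulting ratio is at most $(1+\gamma)^3\le1+\varepsilon$. ∎

### 3.4 The lower bound

The next theorem makes no assumption on the class.

**Theorem 3.** *Assume Hypothesis 1. If NASP over $\mathcal U$ has a randomized scheme with non-decreasing time bound $T(N)\ge N$, then $T(O(b^2))\ge2^{\Omega(\kappa_{\mathcal U}(b))}$. This holds even on acyclic digraphs that are chains of parallel edges.*

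*Proof.* Let $k=\kappa_{\mathcal U}(b)$, attained by a utility $U$ and a pit $v_1,\dots,v_k$ with center $z$ and depth $1/b$. Let $g_i(1)=\max(v_i,0)$ and $g_i(0)=\max(-v_i,0)$. These vectors are non-negative, and for bits $\beta,\beta'$ we have
$$g_i(\beta)+g_i(1-\beta')=|v_i|+(\beta-\beta')v_i .$$

Take a 3-CNF formula whose literal occurrences are numbered $1,\dots,k'$, with $k'\le k$. Join the following pieces in series.

1. One edge of cost $z-\sum_{i\le k'}|v_i|\ge0$.
2. For each variable, one edge per truth value. It costs $\sum_i g_i(\beta_i)$, where $i$ ranges over the occurrences of the variable and $\beta_i$ is the resulting value of the literal.
3. For each clause, one edge per assignment of bits $\beta'_i$ to its occurrences that is not identically zero. It costs $\sum_i g_i(1-\beta_i')$.

A path through the chain costs $z+\sum_i(\beta_i-\beta_i')v_i$. A path with $\beta=\beta'$ exists exactly when the formula is satisfiable. Such a path has utility $U(z)$, while every other path has utility above $(1+1/b)U(z)$. A $(1+1/b)$-approximation therefore decides satisfiability.

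The instance has $N=O(b^2)$. Hard-wire $U$ and the pit, reduce the error probability by repetition, and fix the random bits. This gives a circuit of size $T(O(b^2))^{O(1)}$ for formulas with at most $k$ occurrences. Hypothesis 1 now gives the claim. ∎

Theorems 1, 2 and 3 yield the characterization.

**Corollary 1.** *Assume Hypothesis 1.*

1. *NASP over a tame class has a randomized quasi-polynomial scheme if and only if $\kappa_{\mathcal U}(b)\le(\log b)^{O(1)}$.*
2. *NASP over a quasi-convex class has an FPTAS if and only if $\kappa_{\mathcal U}(b)=O(\log b)$.*

*Both "if" statements are unconditional.*

### 3.5 Extensions

**Label sets.** Labeling algorithms such as that of [17] keep, at each node, a set of paths that serves every continuation. Call a set of $s$-$t$ paths a *cover* if, for every integer $y\in[0,Y]^d$, it contains a $(1+\varepsilon)$-approximate minimizer of $U(y+\mathbf c(p))$. The pit dimension governs the size of covers with no complexity assumption.

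For the upper bound, let the class be tame, include $\log Y$ in $N$, and run our algorithm with $B+Y$ in place of $B$. Its collection does not depend on $y$, and Lemma 5 applies to each $y$ after adding $y$ to $z_0$. By a union bound, the paths from $O(\log(Y+2))$ independent runs form a cover with probability at least $3/4$. Its size is $2^{O((\kappa+1)\log^5N)}$.

For the lower bound, take a pit of rank $k$ and depth $\varepsilon$ with center $z\in[0,Y]^d$. Form the chain of $k$ pairs of edges with costs $g_i(0)$ and $g_i(1)$. Each of its $2^k$ paths $p$ is the only acceptable answer for $y=z-\mathbf c(p)$. So every cover contains all of them.

**Exact optimization.** Let $V$ be semi-algebraic over $\mathbb Q$. The utilities that equal $1$ where $V\le\lambda$ and $3$ elsewhere form a tame class, and their pits are pits of $V$ of depth $0$. Distinct values of $V$ on path costs differ by at least $2^{-N^{O(1)}}$. Binary search on $\lambda$, with repetitions to control the error, therefore solves NASP exactly within the bound of Theorem 1, where $\kappa$ now bounds the rank of pits of depth $0$. The reduction of Theorem 3 gives the corresponding lower bound for exact algorithms.

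**Other dynamic programs.** Suppose that the feasible solutions are the monomials of a multilinear polynomial given by a subtraction-free arithmetic circuit, and that each variable has a cost vector. The depth reduction of [18] uses no subtraction. It gives an equivalent circuit of polynomial size, fan-in two and depth $O(\log^2N)$, from which we remove the gates that compute zero.

Process the sum gates by height, keeping one input of each. When a gate is reached, both its inputs are single monomials, so each height is one round of *Halve*. By multilinearity, the derivation of an output monomial uses each non-constant gate at most once. The argument of Lemma 5 applies, and Theorem 1 holds for these problems too.

## 4 Applications

### 4.1 Rounding Combined with Concavity

A quasi-concave function $Q$ satisfies $\min\{Q(z+v),Q(z-v)\}\le Q(z)$, so it has no pit of rank $1$. The following bound combines this with bounded growth.

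**Theorem 4.** *Let $U(z)=F(z,Q(z))$, where $Q$ is quasi-concave, $F$ is non-decreasing, and $F(\lambda z,q)\le\lambda^\Delta F(z,q)$ for some $\Delta\ge1$ and all $\lambda\ge1$. Then $\kappa_U(B,\gamma)\le d\log\lceil2\Delta/\gamma\rceil$ for all $B$ and all $\gamma\in(0,1]$.*

*Proof.* Let $h=\lceil2\Delta/\gamma\rceil$. By Lemma 1, a pit of larger rank gives $|v|\le z/h$ with both $U(z\pm v)>(1+\gamma)U(z)$. Choose the sign of $v$ so that $Q(z+v)\le Q(z)$. Then
$$U(z+v)\le(1+1/h)^\Delta U(z)\le e^{\gamma/2}U(z)\le(1+\gamma)U(z),$$
a contradiction. ∎

Hence every tame class of this form with polynomially bounded $\Delta$ has a quasi-polynomial scheme. The choice $Q(z)=z_d$ gives the utilities of [17]. The choice $Q(z)=z_1+\sqrt{z_2}$ allows an arbitrarily steep penalty on a risk-adjusted travel time, together with polynomial costs in all attributes.

### 4.2 Polynomial Objectives with Arbitrary Signs

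Let $P_1,\dots,P_r$ be integer polynomials in the $d$ attributes, given in the input, with $r$ and the degree fixed. We wish to maximize all the $|P_j|$. Their values may be exponentially smaller than their terms, so relative rounding of the attributes does not approximate them.

We use a theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [3]. Consider a graph on $\nu$ points in fixed dimension, with adjacency defined by a bounded number of polynomial inequalities of bounded degree. Then it has a clique or an independent set of size $\nu^{\Omega(1)}$.

**Lemma 7.** *The utilities*
$$U(z)=1\Big/\max\Big\{\tfrac14,\ \min_{j\in I}|P_j(z)|/\lambda_j\Big\},$$
*with $\emptyset\ne I\subseteq\{1,\dots,r\}$ and rational $\lambda_j>0$, form a tame class of pit dimension $O(\log b)$.*

*Proof.* Tameness follows from example (b), since $|P|=\max(P,0)+\max(-P,0)$.

Consider a pit of rank $k$ and depth $1/b$ with center $z\in[0,2^b]^d$, and put $\theta=1/(2b)$. Let $x_1,\dots,x_{2^k}$ be its subset sums. For $i<i'$ we have $U(z+x_i-x_{i'})>(1+1/b)U(z)$. This forces
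$$|P_j(z+x_i-x_{i'})|<(1-\theta)|P_j(z)| \tag{5}$$
for some $j$.

For each $j$, condition (5) defines a graph of the above kind on the points $(i,x_i)$. The union of these graphs is complete. Apply the theorem of [3] to them in turn, passing to the independent set each time, until a clique is found. After renumbering, we obtain $\nu\ge2^{\Omega(k)}$ points and one index $j$ for which (5) holds whenever $i<i'$. We may assume $\nu\ge2$, so that $P_j(z)\ne0$.

Let $\hat x_i\in\mathbb Z^q$ list the values at $x_i$ of all monomials up to the fixed degree; here $q$ is a constant. For each $i'$ there is a linear functional $\varphi_{i'}$ with
$$\varphi_{i'}(\hat x_i)=P_j(z+x_i-x_{i'})/P_j(z).$$
Let $K_{i'}=\mathrm{conv}\{\pm\hat x_i:i<i'\}$. Then $|\varphi_{i'}|\le1-\theta$ on $K_{i'}$, whereas $\varphi_{i'}(\hat x_{i'})=1$.

The polytope $K_{i'+1}$ contains both $K_{i'}$ and $(1-\theta/2)\hat x_{i'}+(\theta/2)K_{i'}$. These two sets are disjoint, because $\varphi_{i'}>1-\theta$ on the second. So each step either raises the dimension or multiplies the volume, measured in the linear span, by at least $1+(\theta/2)^q$.

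These are integer polytopes with coordinates $2^{O(b)}$, so their volumes lie between $1/q!$ and $2^{O(b)}$. Hence $\nu=O(b\,\theta^{-q})$, and $k=O(\log b)$. ∎

**Theorem 5.** *Let $G$ be acyclic, and let $r$ and the degree of the $P_j$ be fixed. In randomized time $2^{O(\log^6N)}$ one can compute a set of $s$-$t$ paths with the following property, with probability at least $3/4$. For every $s$-$t$ path $p$, the set contains a path $p'$ with*
$$|P_j(\mathbf c(p'))|\ge|P_j(\mathbf c(p))|/(1+\varepsilon)\qquad\text{for all }j.$$

*Proof.* Apply Theorem 1, with accuracy $\varepsilon/3$, to the utilities of Lemma 7. Use every non-empty $I$, and let each $\lambda_j$ range over the powers of $1+\varepsilon/3$ between $1$ and an upper bound $2^{O(N)}$ on $|P_j|$. These are polynomially many calls. Repeat each $O(\log N)$ times and keep all the paths. With probability at least $3/4$, every call succeeds at least once.

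Given $p$, let $I=\{j:P_j(\mathbf c(p))\ne0\}$. If $I$ is empty, any path serves. Otherwise let $\lambda_j$ be the largest power not exceeding $|P_j(\mathbf c(p))|$. Then $U(\mathbf c(p))\le1$. The path returned for this utility has $|P_j|\ge\lambda_j/(1+\varepsilon/3)$ for all $j\in I$. The claim follows from $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

### 4.3 A Dichotomy for Semi-algebraic Quasi-convex Utilities

Say that $V$ has a *crack* if there is $\gamma>0$ with the following property. For every $\xi\in(0,1)$ there are real vectors $z\ge0$ and $v$ with $|v|\le\xi z$ and
$$\min\{V(z+v),V(z-v)\}>(1+\gamma)V(z). \tag{6}$$

**Theorem 6.** *Let $V:\mathbb R_{\ge0}^d\to\mathbb R_{>0}$ be continuous, quasi-convex and semi-algebraic over $\mathbb Q$, and consider NASP with rational costs. If $V$ has no crack, there is an FPTAS. If $V$ has a crack, approximation within some constant factor greater than $1$ is NP-hard.*

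*Proof.* Suppose that $V$ has no crack. Let $\omega(\gamma)$ be the infimum of the $\xi\in(0,1)$ for which (6) can be met, or $1$ if there are none. This function is positive and semi-algebraic, so $\omega(\gamma)\ge\gamma^{O(1)}$ for small $\gamma$. By Lemma 1, a pit of depth $\gamma$ with $2^k>h^d$ implies $\omega(\gamma)\le1/h$. Hence the pit dimension is $O(\log b)$.

The class satisfies Definition 3. The bound on the values was noted in example (a). For separation, the normals that strictly separate a given point from the compact set $\{V\le\lambda\}\cap[0,B]^d$ form an open set defined by a formula of fixed shape, so (F1) finds one. Theorem 2 now gives an FPTAS.

Suppose instead that $V$ has a crack, with $\gamma$ rational. For every $k$, consider the pairs $(z,v)$ that satisfy $2^k|v|<z$ and (6). By continuity they form an open set. It is non-empty: take a pair for $\xi=2^{-k}$ and slightly increase all coordinates of $z$.

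By (F1), we find a rational pair in this set in time polynomial in $k$. By quasi-convexity, $v,2v,\dots,2^{k-1}v$ form a pit of depth $\gamma$ at $z$ once denominators are cleared. The construction in the proof of Theorem 3 is then a polynomial-time reduction from 3-SAT to $(1+\gamma)$-approximation. ∎
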